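\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Detection of Signals with Contaminated Training Data: Leading Eigenvalue Test for Doubly Non-central $F$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Roy's largest root test in unknown colored noise when the signal leaks into the data used to estimate the noise covariance. The whitened sample covariance matrix is then a \emph{doubly} non-central $F$-matrix. For complex data and proportional non-centrality matrices of any rank, we show that the cumulative distribution function (c.d.f.) of the leading eigenvalue is a single Pfaffian whose entries are built from Bessel functions. One formula covers the singular and non-singular cases, and its generating function version gives the c.d.f. of every ordered eigenvalue. A second exact expression, a series with an explicit truncation bound, allows real or complex data, arbitrary means and arbitrary correlation between samples. We then examine the receiver operating characteristic (ROC) for a single source. At small false alarm rates, the detection probability no longer tends to one as the signal grows. In high dimensions, we find the sharp detection threshold, and a leakage level above which the test has no power at any signal strength.
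\end{abstract}

\section{Introduction}
The leading eigenvalue of a whitened sample covariance matrix, known as Roy's largest root, is a standard statistic for detecting a low rank signal in colored noise \cite{roy,nadakuditi,chamain}. The whitening matrix is estimated from secondary, or training, data. The usual analysis assumes that these data contain no signal and that all samples are independent.

A receiver cannot always ensure either condition. For example, a strong radar target may spill into the neighboring cells that serve as training data, and this is known to degrade adaptive detectors \cite{gerlach}. For a non-random signal in Gaussian noise, the primary and secondary scatter matrices $\bs R$ and $\bs S$ are then both non-central Wishart, and $\bs S^{-1}\bs R$ is a doubly non-central $F$-matrix.

Much is known when only one matrix is non-central. The joint eigenvalue density is in \cite{james}. Starting from it, Dharmawansa, Atapattu, Evans and Sithamparanathan \cite[Theorem 1]{source} expressed the c.d.f. of the leading eigenvalue as a determinant, for complex data and a rank-one non-centrality. Earlier determinantal results for the singly non-central complex case appear in \cite{khatri,kang}. Zonal polynomial series are given in \cite{shimizu22} for real data and in \cite{shimizu25} for complex data. For real data, Pfaffian expressions are known for the null distribution \cite{chiani} and for the rank-one spiked Wishart matrix \cite{mo}. The high dimensional phase transition with clean training data is treated in \cite{nadakuditi,djo,wang,hou}. In the doubly non-central case, closed forms exist in dimension one \cite{price}. In higher dimensions, the exact results known to us are multiple series in invariant polynomials of several matrix arguments \cite{davis,chikuse}.

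Here we extend \cite[Theorem 1]{source} to the doubly non-central case. Our main result, Theorem \ref{thm:pf}, is a Pfaffian formula for all ordered eigenvalues. It holds whenever the two non-centrality matrices are proportional, whatever their rank. Proportionality is automatic for a single source, and the model of \cite{source} is the case of rank one and zero leakage. Theorem \ref{thm:gen} removes proportionality and admits real data and correlated samples, at the price of a series. Corollary \ref{cor:ceiling} and Theorem \ref{thm:hd} describe the effect of leakage on the ROC.

The exact formulas do not use the joint eigenvalue density. We count the negative eigenvalues of $t\bs S-\bs R$ by a matrix version of the inversion formula of Gil-Pelaez \cite{gil}. The Pfaffian then comes from the Harish-Chandra--Itzykson--Zuber (HCIZ) integral and the identities of Schur and de Bruijn. Borot and Wulkenhaar \cite{borot} combined these three identities in the same way for the Kontsevich matrix model. Our observation is that the inversion integral for the doubly non-central $F$-matrix has this structure after a M\"obius substitution.

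{\it Notation}: We write $(\cdot)^\dagger$ for the conjugate transpose, $\etr(\cdot)=e^{\tr(\cdot)}$, and $(a)_k=a(a+1)\cdots(a+k-1)$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\bs W>0$ means that $\bs W$ is positive definite. If $\bs G$ is $m\times p$ with independent $\mathcal{CN}(0,1)$ entries, then $(\bs M+\bs G)(\bs M+\bs G)^\dagger\sim\mathcal{CW}_m(p,\bs I_m,\bs M\bs M^\dagger)$. The Haar probability measure on the unitary group, or on the orthogonal group for real data, is $d\bs U$. We put
\[
\Delta(\bs a)=\prod_{i<j}(a_j-a_i),\qquad d=\frac{m(m-1)}2,\qquad K_m=\prod_{k=1}^{m-1}k!.
\]
Determinants have order $m$ unless stated otherwise. For an antisymmetric $m\times m$ matrix $[a_{i,j}]$, the symbol $\Pf[a_{i,j};a_i]$ denotes its Pfaffian if $m$ is even. If $m$ is odd, it denotes the Pfaffian of the antisymmetric matrix of order $m+1$ obtained by adding the last column $(a_1,\ldots,a_m,0)^T$ and the matching row.

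\section{Detection Problem Formulation}
The detector receives $p\ge1$ primary and $n\ge m$ secondary samples in $\mathbb C^m$,
\begin{equation}\label{model}
\bs x_i=\bs A\bs s_i+\bs n_i\quad(i=1,\ldots,p),\qquad
\bs y_l=\bs A\bs s'_l+\bs n'_l\quad(l=1,\ldots,n).
\end{equation}
The matrix $\bs A$ and the signals $\bs s_i,\bs s'_l$ are non-random and unknown. The noise vectors are independent $\mathcal{CN}_m(\bs0,\bs\Sigma)$, with $\bs\Sigma>0$ unknown. All signals vanish under $\mathcal H_0$, and some $\bs A\bs s_i$ is non-zero under $\mathcal H_1$.

Collect the samples as the columns of $\bs X$ and $\bs Y$, and set
\[
\bs R=\bs X\bs X^\dagger,\qquad \bs S=\bs Y\bs Y^\dagger,\qquad N=n+p,\qquad \alpha=n-m.
\]
Multiplying all samples by $\bs\Sigma^{-1/2}$ leaves the eigenvalues of $\bs S^{-1}\bs R$ unchanged. We may therefore take $\bs R\sim\mathcal{CW}_m(p,\bs I_m,\bs\Omega_1)$ and $\bs S\sim\mathcal{CW}_m(n,\bs I_m,\bs\Omega_2)$, independent of each other. Here
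\[
\bs\Omega_1=\bs\Sigma^{-1/2}\bs A\Big(\sum_i\bs s_i\bs s_i^\dagger\Big)\bs A^\dagger\bs\Sigma^{-1/2},
\]
and $\bs\Omega_2$ is formed in the same way from the $\bs s'_l$. Except in Section \ref{sec:gen}, we assume that
\begin{equation}\label{prop}
\bs\Omega_2=\eps\,\bs\Omega_1
\end{equation}
for a leakage ratio $\eps\ge0$. The eigenvalues of $\bs\Omega_1$ are $\theta_1,\ldots,\theta_m$. They may vanish or coincide.

\begin{rk}
If $\bs A$ has rank one, \eqref{prop} holds for all waveforms. With several sources, it holds when the secondary record contains, for instance, an attenuated copy of the primary waveforms. The model of \cite{source} has $\bs s_i=\bs s$ and $\bs s'_l=\bs0$.
\end{rk}

Roy's statistic is $(n/p)\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of $\bs S^{-1}\bs R$. We absorb the factor $n/p$ into the threshold $t>0$. Let $F(t)$ and $F_0(t)$ be the c.d.f.s of $\lambda_{\max}$ under $\mathcal H_1$ and $\mathcal H_0$. The detection and false alarm probabilities are
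\begin{equation}\label{pdpf}
P_D=1-F(t),\qquad P_F=1-F_0(t).
\end{equation}

More generally, let $\nu(t)$ be the number of eigenvalues of $\bs S^{-1}\bs R$ that exceed $t$. The $k$th largest eigenvalue is at most $t$ exactly when $\nu(t)<k$. Its c.d.f. is thus the sum of the coefficients of $z^0,\ldots,z^{k-1}$ in the polynomial $\E z^{\nu(t)}$, which we compute next.

\section{C.D.F. of the Maximum Eigenvalue}
We use four classical identities. The first is the HCIZ integral \cite{hc,iz}: for $\bs a,\bs b\in\mathbb C^m$,
\begin{equation}\label{hciz}
\int\etr\big(\bs U\diag(\bs a)\bs U^\dagger\diag(\bs b)\big)\,d\bs U=K_m\frac{\det[e^{a_ib_j}]}{\Delta(\bs a)\Delta(\bs b)}.
\end{equation}
The second is Schur's Pfaffian identity, in the form \cite{stembridge}
\begin{equation}\label{schur}
\prod_{i<j}\frac{a_j-a_i}{1-a_ia_j}=\Pf\Big[\frac{a_j-a_i}{1-a_ia_j};1\Big].
\end{equation}
Its odd case follows from the even case by setting $a_{m+1}=1$. The other two are due to Andr\'eief and de Bruijn (see \cite{debruijn}). For an antisymmetric kernel $\kappa$, and absolutely convergent integrals with respect to any complex measure or density,
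\begin{align}
\frac1{m!}\int\det[f_j(v_i)]\det[g_j(v_i)]\,d\bs v&=\det\Big[\int f_ig_j\,dv\Big],\label{andreief}\\
\frac1{m!}\int\det[f_j(v_i)]\Pf[\kappa(v_i,v_j);1]\,d\bs v&=\Pf\Big[\iint\kappa(v,v')f_i(v)f_j(v')\,dv\,dv';\int f_i\,dv\Big].\label{bruijn}
\end{align}

\subsection{Counting Negative Eigenvalues}
By Sylvester's law of inertia, $\nu(t)$ is the number of negative eigenvalues of $t\bs S-\bs R$. This matrix is almost surely invertible, since its determinant is a non-zero polynomial in the real and imaginary parts of the data. Neither fact requires $p\ge m$.

Consider, then, any almost surely invertible $m\times m$ random Hermitian matrix $\bs W$, and let $\nu_-(\bs W)$ count its negative eigenvalues. Define
\[
L(\bs s)=\E\int\etr\big(\bs U\diag(\bs s)\bs U^\dagger\bs W\big)\,d\bs U.
\]
Suppose that, for some $\delta>0$ and $C<\infty$,
\begin{equation}\label{hyp}
\E e^{\delta\|\bs W\|_*}<\infty,\qquad |L(\bs s)|\le C\prod_{j=1}^m(1+|s_j|)^{-m}\quad\text{whenever all }|\re s_j|=\delta.
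\end{equation}
For $z\in\mathbb C$, introduce the weighted contour
\[
\int_{\mathcal L_z}=\frac1{2\pi\ii}\int_{\delta-\ii\infty}^{\delta+\ii\infty}+\frac z{2\pi\ii}\int_{-\delta+\ii\infty}^{-\delta-\ii\infty}.
\]

Let $\chi(y)=1$ for $y>0$ and $\chi(y)=z$ for $y<0$, and let $\varphi_\eta$ be the $\mathcal N(0,\eta)$ density. The function $(k-1)!\,s^{-k}$ equals $\int_0^\infty y^{k-1}e^{-sy}dy$ for $\re s>0$, and $-\int_{-\infty}^0y^{k-1}e^{-sy}dy$ for $\re s<0$. Fubini's theorem therefore gives, for $k\ge1$ and real $w$,
\begin{equation}\label{scalar}
\int_{\mathcal L_z}e^{sw+\eta s^2/2}s^{-k}\,ds=\frac1{(k-1)!}\int_{\mathbb R}y^{k-1}\chi(y)\varphi_\eta(y-w)\,dy.
\end{equation}
We also have
\begin{equation}\label{vand}
(-1)^d\Delta(\bs s)\prod_js_j^{-m}=\det[s_i^{-k}]_{i,k}.
\end{equation}
Fix $\bs W$ with distinct eigenvalues $w_1,\ldots,w_m$. Applying \eqref{hciz}, \eqref{vand}, \eqref{andreief} and \eqref{scalar} in turn, we obtain
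\begin{multline}\label{smooth}
\frac{(-1)^d}{m!}\int_{\mathcal L_z^m}\Delta(\bs s)^2\Big\{\int\etr\big(\bs U\diag(\bs s)\bs U^\dagger\bs W\big)d\bs U\Big\}\prod_js_j^{-m}e^{\eta s_j^2/2}\,d\bs s\\
=\frac1{\Delta(\bs w)}\det\Big[\int y^{k-1}\chi(y)\varphi_\eta(y-w_j)\,dy\Big]_{j,k}.
\end{multline}

Let $\bs H$ be an independent Hermitian matrix with density proportional to $\etr(-\bs H^2/2)$. The unordered eigenvalues of $\bs W+\sqrt\eta\bs H$ have density $\Delta(\bs y)\det[\varphi_\eta(y_i-w_j)]/(m!\,\Delta(\bs w))$ \cite{johansson01}. By \eqref{andreief}, the right side of \eqref{smooth} is thus $\E_{\bs H}z^{\nu_-(\bs W+\sqrt\eta\bs H)}$. In this form the identity extends to every $\bs W$ by continuity.

Now take the expectation over $\bs W$, which the first condition in \eqref{hyp} permits, and let $\eta\to0$. By the second condition, the integrand on the left is bounded by a constant times $\prod_j(1+|s_j|)^{-2}$. The right side tends to $\E z^{\nu_-(\bs W)}$ because $\bs W$ is invertible. Dominated convergence proves the following lemma.

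\begin{lem}\label{lem:inv}
If $\bs W$ is almost surely invertible and satisfies \eqref{hyp}, then
\begin{equation}\label{inv}
\E z^{\nu_-(\bs W)}=\frac{(-1)^d}{m!}\int_{\mathcal L_z^m}\Delta(\bs s)^2L(\bs s)\prod_js_j^{-m}\,d\bs s.
\end{equation}
In particular, if $L(\bs s)=\prod_j\psi(s_j)$, then \eqref{vand} and \eqref{andreief} give
\begin{equation}\label{toep}
\Pr\{\bs W>0\}=\det\Big[\int_{\mathcal L_0}s^{i-j-1}\psi(s)\,ds\Big].
\end{equation}
\end{lem}

\subsection{The Doubly Non-central $F$-matrix}
Take $\bs W=t\bs S-\bs R$ and $0<\delta<\min(1,1/t)$. If $\bs u_j$ are the columns of $\bs U$, then
\[
\tr\big(\bs U\diag(\bs s)\bs U^\dagger\bs W\big)=\sum_js_j\big(t\|\bs u_j^\dagger\bs Y\|^2-\|\bs u_j^\dagger\bs X\|^2\big).
\]
For fixed $\bs U$, the $2m$ squared norms are independent scaled non-central chi-square variables. Hence
\begin{equation}\label{L}
L(\bs s)=\prod_j\frac1{(1+s_j)^p(1-ts_j)^n}\int\exp\sum_j\Big(\frac{-s_j}{1+s_j}\bs u_j^\dagger\bs\Omega_1\bs u_j+\frac{ts_j}{1-ts_j}\bs u_j^\dagger\bs\Omega_2\bs u_j\Big)d\bs U.
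\end{equation}
The exponent is bounded when all $|\re s_j|=\delta$. Since also $N\ge m$ and $\|\bs W\|_*\le t\tr\bs S+\tr\bs R$, both conditions in \eqref{hyp} hold.

Put $x=t/(1+t)$ and $\bar x=1-x$, and substitute
\[
v=\frac{1-ts}{1+s},\qquad s=\frac{\bar x(1-v)}{x+\bar xv}.
\]
Then $1+s=1/(x+\bar xv)$ and $1-ts=v/(x+\bar xv)$. The two fractions in the exponent of \eqref{L} become $\bar x(v-1)$ and $x(v^{-1}-1)$. Moreover,
\[
s_j-s_i=\frac{-\bar x(v_j-v_i)}{(x+\bar xv_i)(x+\bar xv_j)},\qquad ds=\frac{-\bar x\,dv}{(x+\bar xv)^2},
\]
so that
\begin{equation}\label{jac}
\Delta(\bs s)^2\prod_j\frac{ds_j}{s_j^m}=\Delta(\bs v)^2\prod_j\frac{-dv_j}{(x+\bar xv_j)^m(1-v_j)^m}.
\end{equation}

The substitution sends $s=1/t,\,0,\,-1$ to $v=0,\,1,\,\infty$. The upward line $\re s=\delta$ therefore becomes a clockwise circle that encloses $0$ but not $1$. The downward line $\re s=-\delta$ becomes a counterclockwise circle that encloses both. The minus signs in \eqref{jac} reverse these orientations. As $N\ge m$, the new integrand is holomorphic in each $v_j\in\mathbb C\setminus\{0,1\}$. We may thus deform the contours to
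\[
\int_{\mathcal C_z}=\frac1{2\pi\ii}\oint_{|v|=a_0}-\frac z{2\pi\ii}\oint_{|v|=a_1},\qquad 0<a_0<1<a_1,
\]
with both circles counterclockwise. Define
\begin{equation}\label{gh}
g(v)=\bar x(v-1)+\eps x(v^{-1}-1),\qquad h(v)=\frac{(x+\bar xv)^{N-m}}{(1-v)^m},
\end{equation}
and write $\bs g=(g(v_1),\ldots,g(v_m))$. Under \eqref{prop}, Lemma \ref{lem:inv} now reads
\begin{equation}\label{master}
\E z^{\nu(t)}=\frac{(-1)^d}{m!}\int_{\mathcal C_z^m}\Delta(\bs v)^2\Big\{\int\etr\big(\bs U\diag(\bs g)\bs U^\dagger\bs\Omega_1\big)d\bs U\Big\}\prod_jv_j^{-n}h(v_j)\,d\bs v.
\end{equation}

Let $e_j(v)$ be the divided difference of $\theta\mapsto e^{\theta g(v)}$ at the nodes $\theta_1,\ldots,\theta_j$, with derivatives used at repeated nodes as usual. For distinct nodes, column operations give $\det[e^{\theta_jg(v_i)}]=\Delta(\bs\theta)\det[e_j(v_i)]$. By \eqref{hciz} and continuity, the group integral in \eqref{master} equals $K_m\det[e_j(v_i)]/\Delta(\bs g)$ for every $\bs\theta$, wherever $\Delta(\bs g)\ne0$.

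The key point is that $g$ is a rational function of degree two when $\eps>0$. Its differences factor as
\[
g(v_j)-g(v_i)=-\bar x\,\frac{(v_j-v_i)(\eps t-v_iv_j)}{v_iv_j}.
\]
Choose the radii so that $\eps t\notin\{a_0^2,a_0a_1,a_1^2\}$. The kernel
\begin{equation}\label{kernel}
\kappa(v,v')=\frac{\sqrt{\eps t}\,(v'-v)}{\eps t-vv'}
\end{equation}
is then bounded on the contours. Using $\bar x\sqrt{\eps t}=\sqrt{\eps x\bar x}$, and \eqref{schur} at the points $v_j/\sqrt{\eps t}$, we get
\begin{equation}\label{key}
(-1)^d\frac{\Delta(\bs v)^2}{\Delta(\bs g)}
=\bar x^{-d}\prod_jv_j^{m-1}\prod_{i<j}\frac{v_j-v_i}{\eps t-v_iv_j}
=(\eps x\bar x)^{-d/2}\,\Pf[\kappa(v_i,v_j);1]\prod_jv_j^{m-1}.
\end{equation}
Substituting \eqref{key} into \eqref{master} and applying \eqref{bruijn} completes the proof of our main result.

\begin{thm}\label{thm:pf}
Let $p\ge1$, $n\ge m$ and $\eps>0$. Let $\bs R\sim\mathcal{CW}_m(p,\bs I_m,\bs\Omega_1)$ and $\bs S\sim\mathcal{CW}_m(n,\bs I_m,\eps\bs\Omega_1)$ be independent, with $\bs\Omega_1$ of any rank. For $t>0$ and $z\in\mathbb C$, the number $\nu(t)$ of eigenvalues of $\bs S^{-1}\bs R$ above $t$ satisfies
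\begin{equation}\label{main}
\E z^{\nu(t)}=\frac{K_m}{(\eps x\bar x)^{m(m-1)/4}}\,
\Pf\Big[\int_{\mathcal C_z}\!\int_{\mathcal C_z}\kappa(v,v')f_i(v)f_j(v')\,dv\,dv';\ \int_{\mathcal C_z}f_i(v)\,dv\Big].
\end{equation}
Here $x=1-\bar x=t/(1+t)$ and $f_j(v)=v^{-\alpha-1}h(v)e_j(v)$. The radii $a_0<1<a_1$ are arbitrary subject to $\eps t\notin\{a_0^2,a_0a_1,a_1^2\}$. At $z=0$, \eqref{main} is the c.d.f. of $\lambda_{\max}$.
\end{thm}

At $z=0$ the integrals can be evaluated. For $|v|<1$ we have $h(v)=\sum_{l\ge0}q_lv^l$, where
\[
q_l=\sum_{i=0}^{\min(l,N-m)}\binom{N-m}i\binom{l-i+m-1}{m-1}\bar x^{\,i}x^{N-m-i}.
\]
The generating function of the modified Bessel functions $I_j$ gives
\[
e^{\theta g(v)}=e^{-(\bar x+\eps x)\theta}\sum_{j\in\mathbb Z}(\eps t)^{-j/2}I_j\big(2\theta\sqrt{\eps x\bar x}\big)v^j.
\]
The coefficient of $v^{\alpha-k}$ in the Laurent expansion of $h(v)e^{\theta g(v)}$ on $0<|v|<1$ is therefore
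\begin{equation}\label{bk}
b_k(\theta)=e^{-(\bar x+\eps x)\theta}\sum_{l\ge0}q_l\,(\eps t)^{(l+k-\alpha)/2}I_{l+k-\alpha}\big(2\theta\sqrt{\eps x\bar x}\big).
\end{equation}
Thus $b_{j,k}:=\int_{\mathcal C_0}v^kf_j(v)\,dv$ is the divided difference of $b_k$ at $\theta_1,\ldots,\theta_j$. Finally, take $a_0^2<\min(1,\eps t)$ and integrate the uniformly convergent expansion
\[
\kappa(v,v')=\sum_{k\ge0}(\eps t)^{-k-1/2}(vv')^k(v'-v)
\]
term by term. This gives the following corollary.

\begin{cor}\label{cor:series}
In the setting of Theorem \ref{thm:pf}, for both singular and non-singular $\bs S^{-1}\bs R$,
\begin{equation}\label{cdf}
F(t)=\frac{K_m}{(\eps x\bar x)^{m(m-1)/4}}\,
\Pf\Big[\sum_{k\ge0}\frac{b_{i,k}b_{j,k+1}-b_{i,k+1}b_{j,k}}{(\eps t)^{k+1/2}};\ b_{i,0}\Big].
\end{equation}
\end{cor}

The sums converge faster than any geometric series, because $b_{j,k}=O(a_0^k)$ for every $a_0\in(0,1)$.

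If $\bs\Omega_1$ has rank one and trace $\theta$, order the nodes as $0,\ldots,0,\theta$. Then $e_j=g^{j-1}/(j-1)!$ for $j<m$, and replacing $e_m$ by $\theta^{1-m}e^{\theta g}$ does not change $\det[e_j(v_i)]$. So \eqref{cdf} holds with
\[
b_{j,k}=\frac{b_k^{(j-1)}(0)}{(j-1)!}\quad(j<m),\qquad b_{m,k}=\theta^{1-m}b_k(\theta).
\]
For $j<m$ we have $b_{j,k}=0$ once $k\ge\alpha+j$, so in this case all sums over $k$ are finite.

\begin{rk}
For $\eps=0$ the function $g$ has degree one and $\Delta(\bs g)=\bar x^d\Delta(\bs v)$. Then \eqref{master}, \eqref{vand} and \eqref{andreief} give
\[
\E z^{\nu(t)}=K_m\bar x^{-d}\det\Big[\int_{\mathcal C_z}v^{1-i}f_j(v)\,dv\Big].
\]
This is another form of the known singly non-central distribution \cite{khatri,kang,source}. Leakage raises the degree of $g$ to two, which turns the determinant into a Pfaffian.
\end{rk}

\subsection{Arbitrary Means, Correlated Samples and Real Data}\label{sec:gen}
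We now drop \eqref{prop} and the independence of the samples. Let
\begin{equation}\label{genmodel}
[\bs X\ \ \bs Y]=\bs M+\bs\Sigma^{1/2}\bs G\bs T^{1/2}.
\end{equation}
The mean $\bs M$ is any $m\times N$ matrix, and $\bs T>0$ is any $N\times N$ temporal covariance. This allows unequal noise powers and correlation between primary and secondary data. The entries of $\bs G$ are independent standard Gaussians. Either all matrices are complex and $\mu=1$, or all are real and $\mu=1/2$. In both cases $\bs G$ has density proportional to $\etr(-\mu\bs G\bs G^\dagger)$.

Define
\[
\bs J=\bs T^{1/2}\diag(-\bs I_p,\,t\bs I_n)\bs T^{1/2},\qquad \bs M_0=\bs\Sigma^{-1/2}\bs M\bs T^{-1/2}.
\]
Then $F(t)=\Pr\{(\bs M_0+\bs G)\bs J(\bs M_0+\bs G)^\dagger>0\}$. Let $r$ be the rank of $\bs M$. Write $\mu\bs M_0^\dagger\bs M_0=\bs B\bs\Lambda\bs B^\dagger$, where $\bs B$ is $N\times r$ with orthonormal columns and $\bs\Lambda>0$. Put
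\[
\theta=\tr\bs\Lambda,\qquad \bs V=\mu\bs B^\dagger\bs G^\dagger\bs G\bs B,\qquad \bs W=\mu\bs G\bs J\bs G^\dagger.
\]

The law of $\bs G$ and the event $\{\bs W>0\}$ are invariant under $\bs G\mapsto\bs U\bs G$. Averaging the likelihood ratio of $\bs M_0+\bs G$ over $\bs U$ therefore gives
\[
F(t)=e^{-\theta}\,\E\Big[\mathbf 1_{\{\bs W>0\}}\int e^{Z_{\bs U}}\,d\bs U\Big],\qquad Z_{\bs U}=2\mu\re\tr(\bs M_0^\dagger\bs U\bs G).
\]
The group integral is the real or complex hypergeometric function ${}_0F_1(\mu m;\bs\Lambda\bs V)$ of matrix argument \cite{james}. Let $P_k(\bs V)$ be its homogeneous part of degree $k$ in $\bs V$. Comparing degrees in $\bs G$ shows that
\[
P_k(\bs V)=\frac1{(2k)!}\int Z_{\bs U}^{2k}\,d\bs U\ge0.
\]
Since $Z_{\bs U}\sim\mathcal N(0,2\theta)$, we have $\E P_k(\bs V)=\theta^k/k!$. Consequently,
\begin{equation}\label{poisson}
F(t)=e^{-\theta}\sum_{k\ge0}\E\big[\mathbf 1_{\{\bs W>0\}}P_k(\bs V)\big],\qquad 0\le\E\big[\mathbf 1_{\{\bs W>0\}}P_k(\bs V)\big]\le\frac{\theta^k}{k!}.
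\end{equation}

For $r\times r$ matrices $\bs Q=\bs Q^\dagger$ with $\|\bs Q\|<1/2$, set
\[
D(\bs Q)=\E\big[\mathbf 1_{\{\bs W>0\}}\etr(\bs Q\bs V)\big].
\]
Let $P_k(\partial)$ be the constant coefficient differential operator in $\bs Q$ that satisfies $P_k(\partial)\etr(\bs Q\bs V)=P_k(\bs V)\etr(\bs Q\bs V)$. The $k$th expectation in \eqref{poisson} is $P_k(\partial)D(\bs0)$, so it remains to find $D$.

Fix $0<\delta<1/(2\|\bs J\|)$. The rows of $\bs U^\dagger\bs G$ are independent, and a Gaussian integral gives, for $|\re s_j|\le\delta$,
\begin{equation}\label{psiQ}
\E\big[\etr(\bs Q\bs V)\etr\big(\bs U\diag(\bs s)\bs U^\dagger\bs W\big)\big]=\prod_j\psi_{\bs Q}(s_j),\qquad
\psi_{\bs Q}(s)=\det\big(\bs I_N-s\bs J-\bs B\bs Q\bs B^\dagger\big)^{-\mu}.
\end{equation}
The branch is continuous on the strip and positive for real $s$. As $\bs J$ is invertible, $\psi_{\bs Q}(s)=O(|s|^{-\mu N})$.

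For complex data, apply \eqref{toep} under the probability measure obtained by tilting with $\etr(\bs Q\bs V)$. The conditions \eqref{hyp} hold because $\delta\|\bs J\|+\|\bs Q\|<1$ and $N\ge m$. The normalizing constant cancels from both sides, and
\begin{equation}\label{Dc}
D(\bs Q)=\det\Big[\int_{\mathcal L_0}s^{i-j-1}\psi_{\bs Q}(s)\,ds\Big].
\end{equation}
Each entry is the integral of a rational function and can be evaluated by residues.

For real data we use Fourier inversion on symmetric matrices. Let $\Gamma_m$ be the multivariate gamma function. By \cite[Theorem 2.1.11]{muirhead}, for real symmetric $\bs\Xi$,
\[
\int_{\bs W>0}\etr\big(-(\delta\bs I_m+\ii\bs\Xi)\bs W\big)d\bs W=\Gamma_m\big(\tfrac{m+1}2\big)\det(\delta\bs I_m+\ii\bs\Xi)^{-(m+1)/2}.
\]
Parseval's formula then gives
\begin{equation}\label{parseval}
D(\bs Q)=\frac{2^d\,\Gamma_m(\frac{m+1}2)}{(2\pi)^{d+m}}\int\prod_j(\delta+\ii\xi_j)^{-(m+1)/2}\psi_{\bs Q}(\delta+\ii\xi_j)\,d\bs\Xi,
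\end{equation}
where $\xi_j$ are the eigenvalues of $\bs\Xi$. In these coordinates, $d\bs\Xi$ becomes $\pi^{m^2/2}|\Delta(\bs\xi)|\,d\bs\xi/(m!\,\Gamma_m(m/2))$ \cite[Theorem 3.2.17]{muirhead}. The integral converges absolutely, since its integrand is bounded by a constant times $\prod_j(1+|\xi_j|)^{(m-3-N)/2}$ and $N\ge m+1$.

To justify \eqref{parseval}, insert the factor $\etr(-\eta\bs\Xi^2/2)$ on the right. On the left, this replaces the bounded function $\mathbf 1_{\{\bs W>0\}}\etr(-\delta\bs W)$ by a Gaussian smoothing, which is averaged with the integrable weight $\etr(\delta\bs W)\etr(\bs Q\bs V)$. As $\bs W$ is almost surely invertible, dominated convergence applies on both sides when $\eta\to0$.

Lastly, $|\Delta(\bs\xi)|=\det[\xi_i^{j-1}]\Pf[\sgn(\xi_j-\xi_i);1]$ and $\Gamma_m(\frac{m+1}2)/\Gamma_m(\frac m2)=\Gamma(\frac{m+1}2)/\sqrt\pi$. So \eqref{bruijn} yields
\begin{equation}\label{Dr}
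D(\bs Q)=\frac{\Gamma(\frac{m+1}2)}{2^m\pi^{(m+1)/2}}\Pf\Big[\iint_{\mathbb R^2}\sgn(\xi'-\xi)\,\omega_i(\xi)\omega_j(\xi')\,d\xi\,d\xi';\ \int_{\mathbb R}\omega_i(\xi)\,d\xi\Big],
\end{equation}
where $\omega_j(\xi)=\xi^{j-1}(\delta+\ii\xi)^{-(m+1)/2}\psi_{\bs Q}(\delta+\ii\xi)$. We have proved the following theorem.

\begin{thm}\label{thm:gen}
Consider \eqref{genmodel} with $p\ge1$, $n\ge m$, any mean $\bs M$ and any $\bs T>0$. Let $D$ be the determinant \eqref{Dc} for complex data and the Pfaffian \eqref{Dr} for real data. The c.d.f. of $\lambda_{\max}$ is
\begin{equation}\label{gen}
F(t)=e^{-\theta}\sum_{k\ge0}P_k(\partial)D(\bs0).
\end{equation}
All terms are non-negative, and stopping at $k=k_0$ leaves an error of at most $e^{-\theta}\sum_{k>k_0}\theta^k/k!$. If $\bs M$ has rank one, then $D$ is a function of a scalar and
\[
F(t)=e^{-\theta}\sum_{k\ge0}\frac{\theta^k}{k!\,(\mu m)_k}D^{(k)}(0).
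\]
\end{thm}

The number of variables in $D$ grows with $r$, so \eqref{gen} is best suited to means of low rank. The order of the Pfaffian in Theorem \ref{thm:pf} does not depend on the rank.

\section{ROC of the Largest Eigenvalue Based Test}
We return to the complex model \eqref{model}--\eqref{prop} and study the effect of leakage, first at fixed dimensions and then in high dimensions.

\subsection{Finite Dimensional Analysis}
Set $\bs\Omega_1=\bs0$ in \eqref{master} and use \eqref{vand} and \eqref{andreief}. With $q_l=0$ for $l<0$, this gives
\begin{equation}\label{null}
F_0(t)=\det[q_{\alpha+j-i}].
\end{equation}
Equations \eqref{pdpf}, \eqref{cdf} and \eqref{null} describe the exact ROC as $t$ varies. For $n=m$ the matrix in \eqref{null} is triangular and $F_0(t)=x^{mp}$. Substituting $x=(1-P_F)^{1/(mp)}$ into \eqref{cdf} then makes $P_D$ an explicit function of $P_F$, for any rank.

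From now on, let $m\ge2$ and let $\bs\Omega_1$ have rank one and trace $\theta$. As in \cite{roy}, rotate the coordinates so that the signal occupies only the first rows of $\bs X$ and $\bs Y$. Let $\rho$ be the squared norm of the first row of $\bs X$ divided by that of the first row of $\bs Y$.

Condition on these two rows. Right unitary rotations of $\bs X$ and $\bs Y$, followed by a rescaling of the first coordinate, turn them into $(\sqrt\rho,0,\ldots,0)$ and $(1,0,\ldots,0)$. This changes neither the eigenvalues of $\bs S^{-1}\bs R$ nor the law of the other rows. Let $\bs\xi_1,\bs\xi_2\in\mathbb C^{m-1}$ be the remaining parts of the first columns of $\bs X$ and $\bs Y$. Then
\[
t\bs S-\bs R=\begin{pmatrix}t-\rho&(t\bs\xi_2-\sqrt\rho\,\bs\xi_1)^\dagger\\ t\bs\xi_2-\sqrt\rho\,\bs\xi_1&\bs W'+t\bs\xi_2\bs\xi_2^\dagger-\bs\xi_1\bs\xi_1^\dagger\end{pmatrix},\qquad \bs W'=t\bs S'-\bs R'.
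\]
Here $\bs S'$ and $\bs R'$ are central Wishart matrices of order $m-1$, with identity covariance and $n-1$ and $p-1$ degrees of freedom. The Schur complement of $t-\rho$ is
\[
\bs W'-\tau(\rho)\,\bs\zeta\bs\zeta^\dagger,\qquad \tau(\rho)=\frac{t(1+\rho)}{t-\rho},\qquad \bs\zeta=\frac{\bs\xi_1-\sqrt\rho\,\bs\xi_2}{\sqrt{1+\rho}}\sim\mathcal{CN}_{m-1}(\bs0,\bs I_{m-1}).
\]
The variables $\rho,\bs\zeta,\bs S',\bs R'$ are independent, and
\begin{equation}\label{reduce}
F(t)=\Pr\Big\{\bs W'>0,\ \ \bs\zeta^\dagger\bs W'^{-1}\bs\zeta<\frac{t-\rho}{t(1+\rho)}\Big\}.
\end{equation}
With $\theta=0$, the same formula gives $F_0(t)$.

The quadratic form in \eqref{reduce} has no atoms, so the conditional probability given $\rho$ is continuous in $\rho$. It is zero for $\rho\ge t$. For $\rho<t$ it equals $\Pr\{\bs W'-\tau(\rho)\bs\zeta\bs\zeta^\dagger>0\}$, which is positive and is evaluated by \eqref{toep} in dimension $m-1$.

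If $n=m$, the density of $\bs S'$ is proportional to $\etr(-\bs S')$, so $\Pr\{\bs S'>\bs C\}=\etr(-\bs C)$ for $\bs C\ge0$. The conditional probability for $\rho<t$ is then
\[
\E\etr\big(-(\bs R'+\tau(\rho)\bs\zeta\bs\zeta^\dagger)/t\big)=x^{(m-1)p}(1-\rho/t)^{m-1}.
\]
Finally, $\rho\to1/\eps$ in probability as $\theta\to\infty$. These facts give the strong signal limit.

\begin{cor}\label{cor:ceiling}
Fix $m\ge2$, $n$, $p$, $t$ and $\eps>0$, and let $\theta\to\infty$. If $\eps t\le1$, then $P_D\to1$. If $\eps t>1$, then, for sufficiently small $\delta$,
\[
P_D\to1-\det\Big[\int_{\mathcal L_0}\frac{s^{i-j-1}\,ds}{(1+s)^{p-1}(1-ts)^{n-1}(1+\tau s)}\Big]_{i,j=1,\ldots,m-1}<1,\qquad \tau=\frac{t(1+\eps)}{\eps t-1}.
\]
For $n=m$, with $[a]_+=\max(a,0)$, the two cases combine into
\begin{equation}\label{ceiling}
P_D\to1-(1-P_F)^{1-1/m}\Big[1-\frac{(1-P_F)^{-1/(mp)}-1}{\eps}\Big]_+^{m-1}.
\end{equation}
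\end{cor}

For example, let $m=n=12$, $p=10$ and $P_F=0.01$. With a leakage of $-20$ dB, that is $\eps=0.01$, the limit \eqref{ceiling} is about $0.097$. Without leakage the limit is one.

\subsection{High Dimensional Analysis}
Fix $P_F\in(0,1)$, and let $m/p\to c_1\in(0,1)$ and $m/n\to c_2\in(0,1)$ as $m\to\infty$. We allow $\theta$ and $\eps$ to depend on $m$, and assume that
\begin{equation}\label{ell}
\frac{1+\theta/p}{1+\eps\theta/n}\to\ell\in[0,\infty].
\end{equation}
Define acute angles by $\sin^2\phi_1=\lim p/N$ and $\sin^2\phi_2=\lim m/N$, and put $\phi=\phi_1+\phi_2$. With $r_0=\sqrt{c_1+c_2-c_1c_2}$, we have $\tan\phi_1=\sqrt{c_2/c_1}$ and $\tan\phi_2=\sqrt{c_1c_2}/r_0$. Since $r_0>c_2$, it follows that $\phi<\pi/2$ and
\begin{equation}\label{lc}
\ell_c:=\frac{\tan\phi}{\tan\phi_1}=\frac{r_0+c_1}{r_0-c_2}=\frac{1+r_0}{1-c_2}>1.
\end{equation}
The numerator of $\rho$ has mean $p+\theta$ and variance $p+2\theta$. Its denominator has mean $n+\eps\theta$ and variance $n+2\eps\theta$. Hence $\rho\to\ell\tan^2\phi_1$ in probability.

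We use one asymptotic result, due to Johnstone \cite{johnstone08}. For a central complex $F$-matrix in this regime, there are constants $\mu_m\to\log\tan^2\phi$ and $\sigma_m\asymp m^{-2/3}$ such that $(\log\lambda_{\max}-\mu_m)/\sigma_m$ converges to the unitary Tracy--Widom law, which is continuous. In particular, the threshold for our fixed $P_F$ satisfies $t\to\tan^2\phi$, so $x\to\sin^2\phi$.

Our task is to find the limit of the quadratic form in \eqref{reduce}. Put $\bs C=\bs S'+\bs R'$ and $\bs\Phi=\bs C^{-1/2}\bs R'\bs C^{-1/2}$. The matrix beta variable $\bs\Phi$ is independent of $\bs C$. Its eigenvalues $u_1,\ldots,u_{m-1}$ have density \cite{james}
\[
\pi(\bs u)\propto\Delta(\bs u)^2\prod_ju_j^{p-m}(1-u_j)^{n-m}.
\]
As $\bs W'=\bar x^{-1}\bs C^{1/2}(x\bs I-\bs\Phi)\bs C^{1/2}$, the event $\mathcal E=\{\bs W'>0\}$ equals $\{u_{\max}<x\}$. Johnstone's result, applied to $\bs S'^{-1}\bs R'$, shows that
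\begin{equation}\label{gap}
\Pr\{|u_{\max}-x|\le m^{-3/4}\}\to0.
\end{equation}
We say that a random variable tends to a constant \emph{on $\mathcal E$} if their difference, multiplied by $\mathbf 1_{\mathcal E}$, tends to zero in probability.

We control $\sum_j(x-u_j)^{-1}$ by integration by parts, in the manner of the loop equations of \cite{johansson98}. Let $\pi_{\max}$ be the density of $u_{\max}$. Since it integrates to one, there is $x'\in[x,x+m^{-4/5}]$ with $\pi_{\max}(x')\le m^{4/5}$. Set
\[
x''=x'+m^{-4/5},\qquad \mathcal G=\frac1m\sum_j\frac1{x''-u_j},\qquad
\Psi(u)=\frac{u(1-u)}{x''-u}=\frac{x''(1-x'')}{x''-u}+u+x''-1.
\]
The integral of $\sum_j\partial_{u_j}\big(\Psi(u_j)\pi(\bs u)\big)$ over $[0,x']^{m-1}$ is the boundary term $\Psi(x')\pi_{\max}(x')=O(m^{8/5})$. The integrand, divided by $\pi(\bs u)$, equals
\begin{multline*}
\sum_j\Psi'(u_j)+\sum_{i\ne j}\frac{\Psi(u_i)-\Psi(u_j)}{u_i-u_j}+\sum_j\frac{(p-m)-(N-2m)u_j}{x''-u_j}\\
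=x''(1-x'')\,m^2\mathcal G^2-\big((N-2m)x''-p+m\big)m\mathcal G+(m-1)(N-m-1).
\end{multline*}

Divide by $m^2$. The quadratic and constant coefficients tend to $\sin^2\phi\cos^2\phi$ and $\cot^2\phi_2$. Using $\phi_1=\phi-\phi_2$, the coefficient of $-\mathcal G$ tends to
\[
\frac{\sin^2\phi\cos2\phi_2-\sin^2\phi_1+\sin^2\phi_2}{\sin^2\phi_2}=2\sin\phi\cos\phi\cot\phi_2.
\]
The limiting polynomial is thus the perfect square $(\mathcal G\sin\phi\cos\phi-\cot\phi_2)^2$. Completing the square at finite $m$ gives
\[
\E\big[(\mathcal G-\mathcal G_m)^2\mathbf 1_{\{u_{\max}<x'\}}\big]\to0,\qquad\text{with constants}\quad \mathcal G_m\to\mathcal G_\infty=\frac{\cot\phi_2}{\sin\phi\cos\phi}.
\]
By \eqref{gap}, on $\mathcal E$ we may assume that every $x-u_j$ exceeds $m^{-3/4}$. Because $x''-x\le2m^{-4/5}$, the ratios $(x-u_j)/(x''-u_j)$ then tend to one uniformly. Therefore, on $\mathcal E$,
\begin{equation}\label{sums}
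\frac1m\sum_j\frac1{x-u_j}\to\mathcal G_\infty,\qquad
\frac1{m^2}\sum_j\frac1{(x-u_j)^2}\le\frac{m^{-1/4}}m\sum_j\frac1{x-u_j}\to0.
\end{equation}

Next, $\bs\zeta^\dagger\bs W'^{-1}\bs\zeta=\bar x\,\bs w^\dagger(x\bs I-\bs\Phi)^{-1}\bs w$, where $\bs w=\bs C^{-1/2}\bs\zeta$ is unitarily invariant and independent of $\bs\Phi$. Its squared norm is a ratio of independent gamma variables with shapes $m-1$ and $N-m$, and so tends to $\tan^2\phi_2$. Given $\bs\Phi$, the quotient $\bs w^\dagger(x\bs I-\bs\Phi)^{-1}\bs w/\|\bs w\|^2$ has mean $(m-1)^{-1}\sum_j(x-u_j)^{-1}$ and variance at most $(m-1)^{-2}\sum_j(x-u_j)^{-2}$. From \eqref{sums} we conclude that, on $\mathcal E$,
\[
\bs\zeta^\dagger\bs W'^{-1}\bs\zeta\to\cos^2\phi\,\tan^2\phi_2\,\mathcal G_\infty=\frac{\tan\phi_2}{\tan\phi}.
\]

The bound $(t-\rho)/(t(1+\rho))$ in \eqref{reduce} decreases strictly in $\rho$. At $t=\tan^2\phi$ it equals $\tan\phi_2/\tan\phi$ exactly when
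\[
\rho=\tan\phi\,\frac{\tan\phi-\tan\phi_2}{1+\tan\phi\tan\phi_2}=\tan\phi\tan\phi_1=\ell_c\tan^2\phi_1.
\]
Hence $F(t)\to0$ if $\ell>\ell_c$, and $F(t)-\Pr(\mathcal E)\to0$ if $\ell<\ell_c$. The probability of $\mathcal E$ does not depend on the signal. The null hypothesis has $\ell=1<\ell_c$, so $\Pr(\mathcal E)\to1-P_F$. This proves the following theorem.

\begin{thm}\label{thm:hd}
Consider a single source, a fixed $P_F\in(0,1)$, and $m/p\to c_1\in(0,1)$, $m/n\to c_2\in(0,1)$. With $\ell$ and $\ell_c$ as in \eqref{ell} and \eqref{lc},
\[
P_D\to\begin{cases}1&\text{if }\ell>\ell_c,\\ P_F&\text{if }\ell<\ell_c.\end{cases}
\]
\end{thm}

To interpret this, let $\bar\gamma=\lim\theta/p$ be the signal-to-noise ratio per sample, and let $\bar\eps=\lim\eps p/n$ be the leakage ratio per sample. Then $\ell=(1+\bar\gamma)/(1+\bar\eps\bar\gamma)$. For $\bar\eps<1/\ell_c$, the detection threshold is
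\[
\bar\gamma_c=\frac{\ell_c-1}{1-\bar\eps\,\ell_c}.
\]
At $\bar\eps=0$ this is the known value $(c_2+r_0)/(1-c_2)$ \cite{djo,source}. It diverges as $\bar\eps\uparrow1/\ell_c$. For $\bar\eps>1/\ell_c$ we have $\ell\le\max(1,1/\bar\eps)<\ell_c$, so $P_D\to P_F$ even if $\theta/p\to\infty$. For $c_1=0.25$ and $c_2=0.5$, this happens once the leakage per sample exceeds about $0.28$.

\section{Conclusion}
We have obtained the exact distribution of every ordered eigenvalue of a complex doubly non-central $F$-matrix with proportional non-centralities, for any rank and in both the singular and non-singular cases. It is given by a Pfaffian, where clean training data lead to a determinant. The same inversion method gives the c.d.f. of the leading eigenvalue for real or complex data with arbitrary means and temporal correlation, as a series with a Poisson tail bound. For a single source, leakage keeps the strong signal detection probability below one at small false alarm rates, and enough leakage removes all power in high dimensions. We have not found a single Pfaffian for general non-proportional non-centralities, and the critical case $\ell=\ell_c$ is not treated here.

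\begin{thebibliography}{99}
\bibitem{roy} I.~M. Johnstone and B.~Nadler, ``Roy's largest root test under rank-one alternatives,'' \emph{Biometrika}, vol.~104, pp. 181--193, 2017.

\bibitem{nadakuditi} R.~R. Nadakuditi and J.~W. Silverstein, ``Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples,'' \emph{IEEE J. Sel. Top. Signal Process.}, vol.~4, pp. 468--480, 2010.

\bibitem{chamain} L.~D. Chamain, P.~Dharmawansa, S.~Atapattu, and C.~Tellambura, ``Eigenvalue-based detection of a signal in colored noise: Finite and asymptotic analyses,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp. 6413--6433, 2020.

\bibitem{gerlach} K.~Gerlach, ``The effects of signal contamination on two adaptive detectors,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~31, pp. 297--309, 1995.

\bibitem{james} A.~T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol.~35, pp. 475--501, 1964.

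\bibitem{source} P.~Dharmawansa, S.~Atapattu, J.~Evans, and K.~Sithamparanathan, ``Detection of signals in colored noise: Leading eigenvalue test for non-central $F$-matrices,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024, pp. 539--544; arXiv:2401.17442.

\bibitem{khatri} C.~G. Khatri, ``Non-central distributions of $i$th largest characteristic roots of three matrices concerning complex multivariate normal populations,'' \emph{Ann. Inst. Statist. Math.}, vol.~21, pp. 23--32, 1969.

\bibitem{kang} M.~Kang and M.-S. Alouini, ``Quadratic forms in complex Gaussian matrices and performance analysis of MIMO systems with cochannel interference,'' \emph{IEEE Trans. Wireless Commun.}, vol.~3, pp. 418--431, 2004.

\bibitem{shimizu22} K.~Shimizu and H.~Hashiguchi, ``Numerical computation for the exact distribution of Roy's largest root statistic under linear alternative,'' \emph{Jpn. J. Stat. Data Sci.}, vol.~5, pp. 701--715, 2022.

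\bibitem{shimizu25} K.~Shimizu and H.~Hashiguchi, ``Exact distribution of the noncentral complex Roy's largest root statistic via Pieri's formula,'' arXiv:2507.21508, 2025.

\bibitem{chiani} M.~Chiani, ``Distribution of the largest root of a matrix for Roy's test in multivariate analysis of variance,'' \emph{J. Multivariate Anal.}, vol.~143, pp. 467--471, 2016.

\bibitem{mo} M.~Y. Mo, ``Rank 1 real Wishart spiked model,'' \emph{Comm. Pure Appl. Math.}, vol.~65, pp. 1528--1638, 2012.

\bibitem{djo} P.~Dharmawansa, I.~M. Johnstone, and A.~Onatski, ``Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios,'' arXiv:1411.3875, 2014.

\bibitem{wang} Q.~Wang and J.~Yao, ``Extreme eigenvalues of large-dimensional spiked Fisher matrices with application,'' \emph{Ann. Statist.}, vol.~45, pp. 415--460, 2017.

\bibitem{hou} Z.~Hou, X.~Zhang, Z.~Bai, and J.~Hu, ``Spiked eigenvalues of noncentral Fisher matrix with applications,'' \emph{Bernoulli}, vol.~29, pp. 3171--3197, 2023.

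\bibitem{price} R.~Price, ``Some non-central $F$-distributions expressed in closed form,'' \emph{Biometrika}, vol.~51, pp. 107--122, 1964.

\bibitem{davis} A.~W. Davis, ``Invariant polynomials with two matrix arguments extending the zonal polynomials: Applications to multivariate distribution theory,'' \emph{Ann. Inst. Statist. Math.}, vol.~31, pp. 465--485, 1979.

\bibitem{chikuse} Y.~Chikuse, ``Distributions of some matrix variates and latent roots in multivariate Behrens--Fisher discriminant analysis,'' \emph{Ann. Statist.}, vol.~9, pp. 401--407, 1981.

\bibitem{gil} J.~Gil-Pelaez, ``Note on the inversion theorem,'' \emph{Biometrika}, vol.~38, pp. 481--482, 1951.

\bibitem{borot} G.~Borot and R.~Wulkenhaar, ``A note on BKP for the Kontsevich matrix model with arbitrary potential,'' \emph{SIGMA}, vol.~20, paper 050, 2024.

\bibitem{hc} Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \emph{Amer. J. Math.}, vol.~79, pp. 87--120, 1957.

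\bibitem{iz} C.~Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \emph{J. Math. Phys.}, vol.~21, pp. 411--421, 1980.

\bibitem{stembridge} J.~R. Stembridge, ``Nonintersecting paths, Pfaffians, and plane partitions,'' \emph{Adv. Math.}, vol.~83, pp. 96--131, 1990.

\bibitem{debruijn} N.~G. de~Bruijn, ``On some multiple integrals involving determinants,'' \emph{J. Indian Math. Soc.}, vol.~19, pp. 133--151, 1955.

\bibitem{johansson01} K.~Johansson, ``Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices,'' \emph{Comm. Math. Phys.}, vol.~215, pp. 683--705, 2001.

\bibitem{muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. New York: Wiley, 1982.

\bibitem{johnstone08} I.~M. Johnstone, ``Multivariate analysis and Jacobi ensembles: Largest eigenvalue, Tracy--Widom limits and rates of convergence,'' \emph{Ann. Statist.}, vol.~36, pp. 2638--2716, 2008.

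\bibitem{johansson98} K.~Johansson, ``On fluctuations of eigenvalues of random Hermitian matrices,'' \emph{Duke Math. J.}, vol.~91, pp. 151--204, 1998.
\end{thebibliography}
\end{document}
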